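# A TWO-PARAMETER DUALITY BETWEEN COHERENT RISK MEASURES AND STOCHASTIC DOMINANCE CONSTRAINTS IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimization problems with a stochastic dominance constraint of order two or higher, without assuming convexity and without truncating the constraint. The benchmark generates an explicit two-parameter family of penalties, consisting of multiples of law invariant coherent risk measures and of degenerate members of weight zero. For any separable metric decision set and for almost every location and scale of the benchmark, each local solution is a stationary point of a mean-risk model from this family and satisfies the complementarity condition. No constraint qualification is needed. Whenever the optimal value is finite, the dual problem over all risk penalties consistent with the order reduces to this family, and a global multiplier exists exactly when the optimal value has a supergradient with respect to location and scale. The known theorem on spectral multipliers follows. Examples show that spectral measures do not suffice in general.

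**Key words:** *stochastic dominance, coherent risk measures, Kusuoka representation, nonconvex optimization, optimality conditions, duality*

**Mathematics Subject Classification:** *90C15, 90C26, 90C46; 60E15, 91B06*

## 1 Introduction

Aversion to risk can enter an optimization model through its objective or through its constraints. In a mean-risk model, a multiple of a measure of risk is subtracted from the objective. Coherent measures [2] are the usual choice, and among them the law invariant [16] and the spectral ones [1]. In a model with a stochastic dominance constraint, the outcome of the decision has to be at least as good as a random benchmark for a whole class of risk-averse decision makers.

Models of the second kind were introduced by Dentcheva and Ruszczyński, who identified their Lagrange multipliers with utility functions [7] and with rank dependent utility functions [8]. In [10] they connected the two kinds of models, by proving that a solution of a dominance constrained problem also solves a mean-risk problem with an implied spectral measure of risk. That theorem concerns the second order relation and has three hypotheses. The problem is convex, the Lorenz curves are compared only on a compact subinterval of $(0,1)$, and a uniform Slater condition holds.

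The book [11] gives an account of this theory. The recent paper [12] derives optimality conditions in subdifferential form for convex operators, with the comparison restricted to a compact subinterval of $(0,1]$. For nonconvex problems, necessary conditions are obtained in [9] when the data are compositions of convex and differentiable mappings. Strong duality for a class of nonconvex functional programs with finitely many risk constraints is proved in [14].

The purpose of this paper is to obtain an implied measure of risk without the three hypotheses, and for every order $k\ge2$. We write the benchmark as $bY-a$, where $\mathbb E[Y]=0$, and use the functionals

$$R_{(\kappa,\lambda)}(X)=\inf\{\kappa a'+\lambda b' : b'\ge0,\ X \text{ dominates } b'Y-a'\}.$$

For $(\kappa,\lambda)$ in an explicit planar cone and $\kappa>0$, this is $\kappa$ times a law invariant coherent measure of risk. The members with $\kappa=0$ depend only on the tails of $X$. There are two main results.

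- Theorem 5.2 allows an arbitrary objective and an arbitrary outcome mapping on a separable metric space. For almost every $(a,b)$, every local solution is stationary for a mean-risk model with one of these penalties, and complementarity holds. For piecewise convex problems this becomes a necessary and sufficient condition of local optimality (Corollary 5.3).
- Theorem 6.1 applies to every benchmark with finite optimal value. It computes the dual value over all risk penalties consistent with the order, and gives a necessary and sufficient condition for a global multiplier to exist. The theorem of [10] is deduced from it by a minimax argument.

Section 7 shows that the differences from the conclusion of [10] are unavoidable. The implied measure need not be spectral, its weight may be zero, exceptional benchmarks occur, and stationarity cannot in general be replaced by local optimality.

Several ingredients come from earlier work. The least amount of cash needed to dominate a fixed benchmark is studied by Burzoni, Munari and Wang [4]. For the second order relation, functionals of the form $R_{(1,\lambda)}$ are used by Laeven, Rosazza Gianin and Zullino [17, proof of Prop. 8] to represent positively homogeneous risk measures. The link between multipliers and supergradients of a value function is classical [21]. The use of monotonicity of the value function to obtain multipliers for almost every right hand side goes back to Clarke [6], for finitely many inequalities. Our contribution is that two scalar perturbations account for the whole continuum of dominance inequalities and for all coherent multipliers consistent with the order.

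Throughout, $\mathcal X=\mathcal L_q(\Omega,\mathcal F,P)$ with $1\le q<\infty$, and inequalities between random variables hold almost surely. We write $\mathcal P(J)$ for the set of probability measures on an interval $J$, and we put $e=(1,1)$.

## 2 Measures of Risk and Dominance Relations

A functional $\rho:\mathcal X\to\mathbb R\cup\{+\infty\}$ with $\rho(0)=0$ is a *coherent measure of risk* if it is convex, positively homogeneous and nonincreasing, and if $\rho(X+c)=\rho(X)-c$ for all $c\in\mathbb R$. It is *law invariant* if $\rho(X)$ depends only on the distribution of $X$.

Let $F_{(-1)}(X;\cdot)$ be the left-continuous quantile function of $X$. The Lorenz function and the Average Value at Risk are

$$F_{(-2)}(X;p)=\int_0^pF_{(-1)}(X;t)\,dt,\qquad \mathrm{AVaR}_p(X)=-\frac1pF_{(-2)}(X;p),\qquad 0<p\le1 .$$

Each $\mathrm{AVaR}_p$ is coherent and law invariant. The function $p\mapsto\mathrm{AVaR}_p(X)$ is continuous on $(0,1]$, and

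$$-\mathbb E[X]\le \mathrm{AVaR}_p(X)\le \|X\|_1/p. \tag{2.1}$$

The *spectral* measures of risk are the mixtures

$$\sigma_\mu(X)=\int \mathrm{AVaR}_p(X)\,\mu(dp),\qquad \mu\in\mathcal P((0,1]).$$

As in [10], a supremum of $\sigma_\mu$ over a convex set of measures $\mu$ is called a *Kusuoka measure*.

We treat several dominance relations at once. Fix a nonempty family $\mathcal R$ of real-valued law invariant coherent measures of risk on $\mathcal X$, each satisfying $r(X)\ge-\mathbb E[X]$ for all $X$. Define

$$X\succeq Z\quad\Longleftrightarrow\quad r(X)\le r(Z)\ \text{ for all } r\in\mathcal R. \tag{2.2}$$

Clearly, $X\ge Z$ implies $X\succeq Z$. Two cases are of main interest.

*The Lorenz relation on an interval $J\subset(0,1]$.* Here $q=1$ and $\mathcal R=\{\mathrm{AVaR}_p:p\in J\}$, so that (2.2) means $F_{(-2)}(X;p)\ge F_{(-2)}(Z;p)$ for $p\in J$. For $J=(0,1]$ this is second order stochastic dominance [18]. For $J=[\alpha,\beta]$ it is the constraint used in [10].

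*Stochastic dominance of order $k\ge2$.* Here $q=k-1$, and the relation is

$$\|(\eta-X)_+\|_q\le\|(\eta-Z)_+\|_q\quad\text{for all }\eta\in\mathbb R .$$

By [19, Thm. 4.3], it coincides with (2.2) for the family of higher moment measures [15],

$$r_\gamma(X)=\inf_{\eta\in\mathbb R}\big\{\gamma\|(\eta-X)_+\|_q-\eta\big\},\qquad\gamma\ge1 .$$

These are real-valued, coherent and law invariant. They satisfy $r_\gamma(X)\ge-\mathbb E[X]$ because $\gamma\|(\eta-X)_+\|_q\ge\eta-\mathbb E[X]$.

Unless a particular relation is named, $\succeq$ is any relation of the form (2.2).

## 3 Optimization with a Dominance Constraint

Let $C$ be a nonempty set of decisions, $f:C\to\mathbb R$ an objective, $G:C\to\mathcal X$ an outcome mapping, and $B\in\mathcal X$ a benchmark. We maximize $f(x)$ over $x\in C$ subject to $G(x)\succeq B$. The result to be extended is the following.

**Theorem 3.1** ([10, Thm. 5.2]). *Let $\succeq$ be the Lorenz relation on $[\alpha,\beta]\subset(0,1)$. Let $C\subset\mathcal L_1$ be closed and convex, let $f$ be concave and continuous, and let $G$ be the identity. Suppose that some $\tilde X\in C$ satisfies*

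$$\inf_{p\in[\alpha,\beta]}\big\{F_{(-2)}(\tilde X;p)-F_{(-2)}(B;p)\big\}>0. \tag{3.1}$$

*Then for every optimal solution $\hat X$ there are $\kappa\ge0$ and a spectral measure $\sigma_\mu$ such that $\hat X$ maximizes $f-\kappa\sigma_\mu$ over $C$ and $\kappa\sigma_\mu(\hat X)=\kappa\sigma_\mu(B)$.*

We embed the benchmark in a location-scale family. Fix $Y\in\mathcal X$ with $\mathbb E[Y]=0$, and put

$$\Pi=\mathbb R\times(0,\infty),\qquad \bar\Pi=\mathbb R\times[0,\infty),\qquad Y_z=bY-a\quad\text{for } z=(a,b)\in\bar\Pi .$$

Every benchmark $B$ has this form, with $Y=B-\mathbb E[B]$ and $z=(-\mathbb E[B],1)\in\Pi$. Our problem is

$$\max f(x)\quad\text{subject to}\quad G(x)\succeq Y_z,\quad x\in C. \tag{$P_z$}$$

Its optimal value is denoted by $v(z)\in[-\infty,+\infty]$, with $v(z)=-\infty$ if the problem is infeasible.

The benchmarks dominated by an outcome $X$ are described by the planar set

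$$S(X)=\{z\in\bar\Pi:X\succeq Y_z\}=\{(a,b)\in\bar\Pi: r(X)\le a+b\,r(Y)\ \text{ for all } r\in\mathcal R\}.$$

The bound $a+b\,r(Y)$ is linear in $z$. Hence the coherence of each $r$ gives, for $t>0$ and $c\in\mathbb R$,

$$S(X)+S(X')\subset S(X+X'),\qquad S(tX)=tS(X),\qquad S(X+c)=S(X)-(c,0). \tag{3.2}$$

Moreover, $X\succeq X'$ implies $S(X')\subset S(X)$.

Define

$$\underline\theta=\inf_{r\in\mathcal R}r(Y),\qquad \bar\theta=\sup_{r\in\mathcal R}r(Y),$$

so that $0\le\underline\theta\le\bar\theta\le+\infty$. Let $\mathcal D$ consist of the vectors $(1,0)$ and $(-\underline\theta,1)$, together with $(\bar\theta,-1)$ if $\bar\theta<\infty$. Each $d\in\mathcal D$ satisfies $d_1+d_2\,r(Y)\ge0$ for all $r\in\mathcal R$. Therefore

$$Y_z\succeq Y_{z+td}\quad\text{and}\quad v(z)\le v(z+td)\qquad\text{if } d\in\mathcal D,\ t\ge0,\ \text{and } z,\,z+td\in\bar\Pi. \tag{3.3}$$

Since $(0,1)=(-\underline\theta,1)+\underline\theta\,(1,0)$, the function $v$ is nondecreasing in both $a$ and $b$.

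## 4 Measures of Risk Generated by the Benchmark

We first specify the functionals that may serve as multipliers.

**Definition 4.1.** A *risk penalty of weight $\kappa\ge0$* is a convex, positively homogeneous functional $R:\mathcal X\to\mathbb R\cup\{+\infty\}$ such that $R(0)=0$, $R(Y)<\infty$, and

$$X\succeq Z\ \Longrightarrow\ R(X)\le R(Z),\qquad\quad R(X+c)=R(X)-\kappa c\quad(c\in\mathbb R).$$

The vector $(\kappa,R(Y))$ is called the *slope* of $R$.

A risk penalty is nonincreasing and law invariant. The penalties of weight $\kappa>0$ are exactly the functionals $\kappa\rho$, where $\rho$ is a coherent measure of risk that is consistent with $\succeq$ and finite at $Y$. For second order dominance, every Kusuoka measure that is finite at $Y$ qualifies.

Consider the cone $K=\{\xi\in\mathbb R^2:\langle\xi,d\rangle\ge0\text{ for all }d\in\mathcal D\}$, that is,

$$K=\{(\kappa,\lambda):\ \kappa\ge0,\ \ \lambda\ge\kappa\underline\theta,\ \text{ and }\ \lambda\le\kappa\bar\theta\ \text{ if }\bar\theta<\infty\}.$$

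For $\xi\in K$ define

$$R_\xi(X)=\inf_{z\in S(X)}\langle\xi,z\rangle, \tag{4.1}$$

where the infimum of the empty set is $+\infty$. These functionals depend on $Y$ and on the relation, but not on $C$, $f$ or $G$.

**Lemma 4.2.**
(i) *For every $\xi\in K$, the functional $R_\xi$ is a risk penalty of slope $\xi$.*
(ii) *If $R$ is a risk penalty of slope $\xi$, then $R(Y_z)=\langle\xi,z\rangle$ for all $z\in\bar\Pi$. Moreover, $\xi\in K$ and $R\le R_\xi$.*

*Proof.* (i) Let $\xi=(\kappa,\lambda)$ and $(a,b)\in S(X)$. Then $-\mathbb E[X]\le r(X)\le a+b\,r(Y)$ for all $r\in\mathcal R$, and so

$$\kappa a+\lambda b\ge\kappa(a+b\underline\theta)\ge-\kappa\,\mathbb E[X].$$

Thus $R_\xi(X)\ge-\kappa\,\mathbb E[X]>-\infty$. As $(0,0)\in S(0)$, we get $R_\xi(0)=0$. Subadditivity, positive homogeneity and the translation rule follow from (3.2). Consistency with $\succeq$ follows from the inclusion stated after (3.2).

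It remains to show that $R_\xi(Y)=\lambda$. Since $(0,1)\in S(Y)$, we have $R_\xi(Y)\le\lambda$. Let $(a,b)\in S(Y)$, which means that $a\ge(1-b)\,r(Y)$ for all $r$. If $b\ge1$, then $a\ge(1-b)\underline\theta$, and

$$\kappa a+\lambda b\ge\lambda+(b-1)(\lambda-\kappa\underline\theta)\ge\lambda .$$

If $b<1$, then necessarily $\bar\theta<\infty$ and $a\ge(1-b)\bar\theta$, so that

$$\kappa a+\lambda b\ge\lambda+(1-b)(\kappa\bar\theta-\lambda)\ge\lambda .$$

(ii) The formula for $R(Y_z)$ follows from homogeneity and the translation rule. By (3.3), $Y_{(0,1)}\succeq Y_{(0,1)+d}$ for $d\in\mathcal D$. Hence $\langle\xi,d\rangle\ge0$, and $\xi\in K$. Finally, $z\in S(X)$ implies $R(X)\le R(Y_z)=\langle\xi,z\rangle$, which gives $R\le R_\xi$. □

If $\kappa>0$, then $R_\xi=\kappa\rho_\theta$, where $\theta=\lambda/\kappa$ and

$$\rho_\theta(X)=\inf\{a+\theta b:\ b\ge0,\ X+a\succeq bY\}. \tag{4.2}$$

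This is a law invariant coherent measure of risk, in which $\theta$ is the price of one unit of benchmark risk.

If $\kappa=0$, the value $R_\xi(X)$ does not change when a bounded random variable is added to $X$. This case is trivial for the Lorenz relation on a compact interval $J\subset(0,1]$. There (2.1) shows that $\bar\theta<\infty$ and that every $S(X)$ is nonempty. Hence all $R_\xi$ are real-valued, and $\kappa=0$ forces $R_\xi=0$.

For Lorenz relations, the measures (4.2) have an explicit Kusuoka representation.

**Lemma 4.3.** *Let $\succeq$ be the Lorenz relation on $J$, and let $\mathcal M_\theta=\{\mu\in\mathcal P(J):\sigma_\mu(Y)\le\theta\}$. For every real $\theta>\underline\theta$, the functional* (4.2) *satisfies*

$$\rho_\theta(X)=\sup_{\mu\in\mathcal M_\theta}\sigma_\mu(X),\qquad X\in\mathcal X. \tag{4.3}$$

*If $J$ is compact, then* (4.3) *holds for all $\theta\ge\underline\theta$, and the supremum is attained.*

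*Proof.* Fix $X$ and put $g(s)=\sup_{\mu\in\mathcal M_s}\sigma_\mu(X)$. If $(a,b)\in S(X)$ and $\mu\in\mathcal M_\theta$, integration gives $\sigma_\mu(X)\le a+b\,\sigma_\mu(Y)\le a+\theta b$. Thus $g(\theta)\le\rho_\theta(X)$.

For the reverse inequality, let $\theta>\underline\theta$. We may assume that $g(\theta)<\infty$. The function $g$ is nondecreasing, it is concave because $\sigma_\mu$ is affine in $\mu$, and $g>-\infty$ on $(\underline\theta,\infty)$. It therefore has a supergradient $b\ge0$ at $\theta$. Using the point mass at $p\in J$, we obtain

$$\mathrm{AVaR}_p(X)\le g\big(\mathrm{AVaR}_p(Y)\big)\le g(\theta)+b\big(\mathrm{AVaR}_p(Y)-\theta\big).$$

Hence $(g(\theta)-b\theta,\,b)\in S(X)$, and $\rho_\theta(X)\le g(\theta)$.

Now let $J$ be compact. Then $\mathcal P(J)$ is weak* compact and metrizable, and $\mu\mapsto\sigma_\mu(Z)$ is continuous for every $Z\in\mathcal X$. Take $\theta_n\downarrow\underline\theta$ with $\theta_n>\underline\theta$, and let $\mu_n\in\mathcal M_{\theta_n}$ attain $g(\theta_n)$. A subsequence converges to some $\mu\in\mathcal M_{\underline\theta}$. Along it,

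$$\rho_{\underline\theta}(X)\le\rho_{\theta_n}(X)=\sigma_{\mu_n}(X)\to\sigma_\mu(X).$$

This proves (4.3) at $\underline\theta$. Attainment follows from compactness. □

## 5 The Implied Measure of Risk

In this section $C$ is a metric space. We compare $(P_z)$ with the mean-risk problem

$$\max_{x\in C}\big\{f(x)-R(G(x))\big\}, \tag{5.1}$$

where $R$ is a risk penalty. Since $f$ and $G$ are arbitrary, we express first order conditions through difference quotients.

**Definition 5.1.** Let $\hat x\in C$ and $\hat X=G(\hat x)$. A pair $(h,H)\in\mathbb R\times\mathcal X$ is *tangent* at $\hat x$ if there are points $x_n\to\hat x$ in $C$, positive numbers $t_n\to0$, and nonnegative numbers $\varepsilon_n\to0$ such that

$$\frac{f(x_n)-f(\hat x)}{t_n}\ge h-\varepsilon_n,\qquad Z_n:=\frac{G(x_n)-\hat X}{t_n}-H\ \succeq\ \varepsilon_n(Y-1). \tag{5.2}$$

The point $\hat x$ is *stationary* for (5.1) if $R(\hat X)<\infty$ and every tangent pair satisfies

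$$h\le R(\hat X+H)-R(\hat X). \tag{5.3}$$

The points $x_n$ need not satisfy the dominance constraint. Tangent pairs form a cone, so the right hand side of (5.3) may equivalently be replaced by the directional derivative $R'(\hat X;H)$.

Since $r(\varepsilon(Y-1))\ge\varepsilon$, the condition on $Z_n$ can be met whenever the negative parts of $Z_n$ tend to zero in $\mathcal L_\infty$. For the Lorenz relation on a compact interval, convergence in $\mathcal L_1$ is enough, by (2.1). In that case, if $C$ lies in a normed space and $f$ and $G$ are Hadamard directionally differentiable, then $(f'(\hat x;u),G'(\hat x;u))$ is tangent for every $u$ in the contingent cone of $C$ at $\hat x$.

Stationarity is the first order necessary condition for (5.1). Indeed,

$$G(x_n)=(1-t_n)\hat X+t_n(\hat X+H)+t_nZ_n. \tag{5.4}$$

If $R(\hat X)<\infty$ and $t_n<1$, this gives

$$R(G(x_n))-R(\hat X)\le t_n\big[R(\hat X+H)-R(\hat X)+\varepsilon_nR(Y-1)\big].$$

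Hence every local solution of (5.1) with finite objective value satisfies (5.3).

We can now state the first main result.

**Theorem 5.2.** *Let $C$ be a separable metric space, and let $f:C\to\mathbb R$ and $G:C\to\mathcal X$ be arbitrary. There is a set $N\subset\Pi$ of Lebesgue measure zero with the following property. If $z\in\Pi\setminus N$ and $\hat x$ is a local solution of $(P_z)$, then there exists $\xi\in K$ such that $\hat x$ is stationary for the problem*

$$\max_{x\in C}\big\{f(x)-R_\xi(G(x))\big\} \tag{5.5}$$

*and*

$$R_\xi(G(\hat x))=R_\xi(Y_z). \tag{5.6}$$

*For all global solutions of $(P_z)$ one may take the same vector $\xi=\nabla v(z)$.*

*Proof.* Let $U_1,U_2,\dots$ be a countable base of open sets of $C$, and let $U_0=C$. Denote by $v_j(z)$ the optimal value of $(P_z)$ with $C$ replaced by $U_j$. Each $v_j$ satisfies (3.3). With the convention $\arctan(\pm\infty)=\pm\pi/2$, the function $\arctan v_j$ is real-valued and nondecreasing in both variables.

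A real function on $\mathbb R^2$ that is nondecreasing in each variable is Gâteaux differentiable almost everywhere ([5]; see also [3]). The change of variable $b=\exp s$ transfers this statement to $\Pi$. Let $N$ be the set of points of $\Pi$ at which at least one of the functions $\arctan v_j$ is not Gâteaux differentiable. It has measure zero.

Let $z\in\Pi\setminus N$, let $\hat x$ be a local solution of $(P_z)$, and put $\hat X=G(\hat x)$. Choose $j$ such that $\hat x\in U_j$ and $v_j(z)=f(\hat x)$. If $\hat x$ is a global solution, take $j=0$. Since $|\arctan v_j(z)|<\pi/2$, the chain rule along lines through $z$ gives a vector $\xi\in\mathbb R^2$ such that

$$\lim_{t\downarrow0}\frac{v_j(z+td)-v_j(z)}{t}=\langle\xi,d\rangle\qquad\text{for all }d\in\mathbb R^2. \tag{5.7}$$

By (3.3), this limit is nonnegative for $d\in\mathcal D$. Hence $\xi\in K$.

Let $(h,H)$ be a tangent pair, with sequences as in (5.2), and let $z'\in S(\hat X+H)$. We have $z\in S(\hat X)$ by feasibility, and $\varepsilon_ne\in S(Z_n)$ by (5.2). For $t_n<1$, relations (5.4) and (3.2) yield

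$$(1-t_n)z+t_nz'+t_n\varepsilon_ne\in S(G(x_n)).$$

Thus $x_n$ is feasible for a nearby benchmark in the same location-scale family.

Fix $\varepsilon>0$. For large $n$ we have $x_n\in U_j$ and $\varepsilon_n\le\varepsilon$. The monotonicity of $v_j$ then gives

$$v_j(z)+t_n(h-\varepsilon_n)\le f(x_n)\le v_j\big(z+t_n(z'-z+\varepsilon e)\big).$$

By (5.7), $h\le\langle\xi,z'-z+\varepsilon e\rangle$. Letting $\varepsilon\downarrow0$ and taking the infimum over $z'\in S(\hat X+H)$, we obtain

$$h\le R_\xi(\hat X+H)-\langle\xi,z\rangle. \tag{5.8}$$

If $S(\hat X+H)$ is empty, then (5.8) holds trivially.

The pair $(0,0)$ is tangent, with $x_n=\hat x$. So (5.8) gives $R_\xi(\hat X)\ge\langle\xi,z\rangle$. The opposite inequality holds because $z\in S(\hat X)$. By Lemma 4.2,

$$R_\xi(\hat X)=\langle\xi,z\rangle=R_\xi(Y_z).$$

This is (5.6), and it turns (5.8) into (5.3). □

We call the problem *piecewise convex* if $C$ is the union of a locally finite family of closed convex subsets of a separable normed space, and $f$ and $G$ are concave on each of these sets. Concavity of $G$ refers to the almost sure order. Examples are finite-dimensional convex problems with added cardinality constraints, linear complementarity constraints, or finitely many linear disjunctions.

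**Corollary 5.3.** *Let the problem be piecewise convex, and let $z\in\Pi\setminus N$. A feasible point $\hat x$ is a local solution of $(P_z)$ if and only if, for some $\xi\in K$, it is a local solution of* (5.5) *and satisfies* (5.6).

*Proof.* Let $\hat x$ be a local solution of $(P_z)$, and take $\xi$ from Theorem 5.2. Let $x$ belong to a convex piece that contains $\hat x$. By concavity, the pair $(f(x)-f(\hat x),\,G(x)-G(\hat x))$ is tangent, with $x_n=\hat x+t_n(x-\hat x)$ and $\varepsilon_n=0$. Inequality (5.3) becomes

$$f(x)-R_\xi(G(x))\le f(\hat x)-R_\xi(G(\hat x)). \tag{5.9}$$

The pieces are closed and locally finite, so those containing $\hat x$ cover a neighborhood of $\hat x$ in $C$. Thus $\hat x$ is a local solution of (5.5).

Conversely, suppose that (5.6) holds and that (5.9) holds near $\hat x$. Every feasible $x$ satisfies $R_\xi(G(x))\le R_\xi(Y_z)=R_\xi(G(\hat x))$. For feasible $x$ near $\hat x$, inequality (5.9) therefore gives $f(x)\le f(\hat x)$. □

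When $f(x)=\mathbb E[G(x)]$, the objective of (5.5) equals $-(1+\kappa)\bar\rho(G(x))$, where

$$\bar\rho(X)=\frac{R_\xi(X)-\mathbb E[X]}{1+\kappa}.$$

This is a law invariant coherent measure of risk for every $\xi=(\kappa,\lambda)\in K$, including those with $\kappa=0$. For this objective, (5.5) is thus always the minimization of a coherent measure of risk.

On a compact range of quantile levels, the implied measure can be replaced by a spectral one on any convex set of directions.

**Proposition 5.4.** *Let $\succeq$ be the Lorenz relation on a compact interval $J\subset(0,1]$. Suppose that $\hat X\succeq Y_z$, $\xi=(\kappa,\lambda)\in K$, and $R_\xi(\hat X)=R_\xi(Y_z)$. Let $T\subset\mathbb R\times\mathcal X$ be a convex set containing $(0,0)$, on which* (5.3) *holds with $R=R_\xi$. Then there is $\mu\in\mathcal P(J)$ such that $\kappa\sigma_\mu(\hat X)=\kappa\sigma_\mu(Y_z)$ and* (5.3) *holds on $T$ with $R=\kappa\sigma_\mu$.*

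*Proof.* If $\kappa=0$, then $R_\xi=0$ and any $\mu$ will do. Otherwise put $\theta=\lambda/\kappa$. The set $\mathcal M_\theta$ is nonempty, convex and weak* compact. The real-valued function

$$\phi(\mu,h,H)=\kappa\sigma_\mu(\hat X+H)-h$$

is affine and continuous in $\mu\in\mathcal M_\theta$, and convex in $(h,H)\in T$. Under these conditions Fan's minimax theorem [13] states that $\max_{\mathcal M_\theta}\inf_T\phi=\inf_T\max_{\mathcal M_\theta}\phi$. By Lemma 4.3 and (5.3), the latter value is at least $R_\xi(\hat X)$. Hence some $\mu\in\mathcal M_\theta$ satisfies

$$h\le\kappa\sigma_\mu(\hat X+H)-R_\xi(\hat X)\qquad\text{for all }(h,H)\in T.$$

Taking $(h,H)=(0,0)$, we get

$$R_\xi(\hat X)\le\kappa\sigma_\mu(\hat X)\le\kappa\sigma_\mu(Y_z)\le R_\xi(Y_z)=R_\xi(\hat X).$$

All these terms are equal, and both assertions follow. □

For example, keep this relation, let $C$ be a convex subset of a separable normed space, and let $f$ and $G$ be Fréchet differentiable but not necessarily concave. The pairs $(f'(\hat x)(x-\hat x),\,G'(\hat x)(x-\hat x))$, $x\in C$, are tangent and form a convex set. For almost every $z$, every local solution therefore satisfies the first order conditions with a spectral multiplier, without any constraint qualification.

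## 6 The Dual Problem

We turn to global statements, for which $C$ may be any nonempty set. For a risk penalty $R$ define the dual functional

$$\Psi_z(R)=\sup_{x\in C}\big\{f(x)-R(G(x))\big\}+R(Y_z).$$

Every feasible $x$ satisfies

$$f(x)\le f(x)-R(G(x))+R(Y_z)\le\Psi_z(R), \tag{6.1}$$

and so $v(z)\le\Psi_z(R)$. If $v(z)$ is finite and $\Psi_z(R)=v(z)$, we call $R$ a *global multiplier*.

Suppose that $\hat x$ solves $(P_z)$. By (6.1), $R$ is a global multiplier exactly when $\hat x$ solves (5.1) and $R(G(\hat x))=R(Y_z)$. These are the two conclusions of Theorem 3.1.

When $v(z)$ is finite, the set of supergradients of $v$ at $z$ is

$$\partial v(z)=\{\xi\in\mathbb R^2: v(z')\le v(z)+\langle\xi,z'-z\rangle\ \text{ for all } z'\in\bar\Pi\}.$$

**Theorem 6.1.** *Let $C$, $f$ and $G$ be arbitrary, and let $z\in\Pi$ be such that $v(z)$ is finite.*

(i) *With $R$ ranging over all risk penalties,*

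$$\inf_R\Psi_z(R)=\inf_{\xi\in K}\Psi_z(R_\xi)=\inf\{\ell(z):\ \ell\text{ affine},\ \ell\ge v\text{ on }\bar\Pi\}.$$

(ii) *The set of slopes of global multipliers is $\partial v(z)$. In particular, a global multiplier exists if and only if $\partial v(z)\ne\emptyset$. For each $\xi\in\partial v(z)$, the functional $R_\xi$ is the largest global multiplier of slope $\xi$.*

*Proof.* Let $\xi\in K$. By (4.1) and an exchange of two suprema,

$$\Psi_z(R_\xi)=\sup_{x\in C}\ \sup_{z'\in S(G(x))}\big\{f(x)-\langle\xi,z'-z\rangle\big\}=\sup_{z'\in\bar\Pi}\big\{v(z')-\langle\xi,z'-z\rangle\big\}. \tag{6.2}$$

If $R$ is any risk penalty of slope $\xi$, Lemma 4.2 gives $\xi\in K$ and

$$\Psi_z(R)\ge\Psi_z(R_\xi). \tag{6.3}$$

This proves the first equality in (i).

By (6.2), $\Psi_z(R_\xi)$ is the infimum of $\ell(z)$ over the affine majorants $\ell$ of $v$ with gradient $\xi$. It remains to show that gradients outside $K$ do not lower the infimum.

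Let $\ell(a',b')=c+\kappa a'+\lambda b'$ majorize $v$. By (3.3), $\ell\ge v(z)$ on the rays from $z$ in the directions $(1,0)$ and $(-\underline\theta,1)$. Hence $\kappa\ge0$ and $\lambda\ge\kappa\underline\theta$. If $(\kappa,\lambda)\notin K$, then $\bar\theta<\infty$ and $\lambda>\kappa\bar\theta$. In that case (3.3) gives

$$v(a',b')\le v(a'+b'\bar\theta,\,0)\le c+\kappa a'+\kappa\bar\theta b'\le\ell(a',b')\qquad\text{on }\bar\Pi .$$

Thus $\ell$ can be replaced by a smaller majorant with gradient $(\kappa,\kappa\bar\theta)\in K$. This proves (i).

If $R$ is a global multiplier of slope $\xi$, then (6.3) gives $\Psi_z(R_\xi)\le v(z)$. By (6.2), $\xi\in\partial v(z)$.

Conversely, let $\xi\in\partial v(z)$. For $d\in\mathcal D$ and small $t>0$ we have $z+td\in\Pi$, and

$$0\le v(z+td)-v(z)\le t\langle\xi,d\rangle .$$

Hence $\xi\in K$, and (6.2) gives $\Psi_z(R_\xi)=v(z)$. Maximality of $R_\xi$ follows from Lemma 4.2(ii). □

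The dual problem thus has two real variables. This does not make the inner maximization in $\Psi_z$ easy.

We call the problem *convex* if $C$ is a convex subset of a vector space and $f$ and $G$ are concave.

**Corollary 6.2.** *Let the problem be convex, let $z=(a,b)\in\Pi$, and let $v(z)$ be finite. Suppose that*

$$G(\tilde x)\succeq Y_{z-\varepsilon e}\qquad\text{for some }\tilde x\in C\text{ and some }\varepsilon\in(0,b). \tag{6.4}$$

*Then $R_\xi$ is a global multiplier for some $\xi\in K$.*

*Proof.* If $z_i\in S(G(x_i))$ for $i=1,2$ and $0<t<1$, then (3.2) and the concavity of $G$ give

$$tz_1+(1-t)z_2\in S\big(G(tx_1+(1-t)x_2)\big).$$

Since $f$ is concave, so is $v$. By (6.4) and monotonicity, $v>-\infty$ in a neighborhood of $z$. A concave function that is finite at an interior point of its domain is proper and has a supergradient there [20, Thms. 7.2 and 23.4]. Now apply Theorem 6.1(ii). □

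Theorem 3.1 follows. In its setting, write $B=Y_z$ with $z=(-\mathbb E[B],1)$. Condition (3.1) gives $\delta>0$ such that $\mathrm{AVaR}_p(\tilde X)\le\mathrm{AVaR}_p(B)-\delta$ on $[\alpha,\beta]$. Since $\bar\theta<\infty$, condition (6.4) holds for any $\varepsilon\in(0,1)$ with $\varepsilon(1+\bar\theta)\le\delta$. Corollary 6.2 provides a global multiplier $R_\xi$. Proposition 5.4, applied to the convex set

$$T=\{(h,X-\hat X):\ X\in C,\ h\le f(X)-f(\hat X)\},$$

then gives the spectral measure.

Theorem 6.1 also identifies the decisions that can result from a mean-risk model.

**Corollary 6.3.** *Let $\hat x\in C$ and $\hat X=G(\hat x)$, and take $Y=\hat X-\mathbb E[\hat X]$ and $z=(-\mathbb E[\hat X],1)$. For $\kappa>0$ the following are equivalent.*

(i) *The point $\hat x$ maximizes $f-\kappa\rho\circ G$ over $C$, for some coherent measure of risk $\rho$ that is consistent with $\succeq$ and finite at $\hat X$.*

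(ii) *We have $v(z)=f(\hat x)$, and $(\kappa,\kappa\theta)\in\partial v(z)$ for some $\theta$.*

*In that case one may take $\rho=\rho_\theta$.*

*Proof.* Here $Y_z=\hat X$. Under (i), $\Psi_z(\kappa\rho)=f(\hat x)\le v(z)$. By (6.1) equality holds, so $\kappa\rho$ is a global multiplier, and Theorem 6.1 gives (ii). Under (ii), $\hat x$ solves $(P_z)$ and $\kappa\rho_\theta$ is a global multiplier, which gives (i). □

No member of the family (4.1) can be omitted.

**Proposition 6.4.** *Let $\xi\in K$ and $z\in\Pi$. Take $C=\{X\in\mathcal X:S(X)\neq\emptyset\}$, let $G$ be the identity, and let $f=R_\xi$. Then $R_\xi$ is a global multiplier, and every global multiplier coincides with $R_\xi$ on $C$.*

*Proof.* By Lemma 4.2, $v(z')=R_\xi(Y_{z'})=\langle\xi,z'\rangle$ on $\bar\Pi$. Hence $\partial v(z)=\{\xi\}$. By Theorem 6.1, $R_\xi$ is a global multiplier, and every global multiplier $R$ has slope $\xi$ and satisfies $R\le R_\xi$. The equation $\Psi_z(R)=v(z)$ now reads $\sup_C(R_\xi-R)=0$. Thus $R=R_\xi$ on $C$. □

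## 7 Examples

In the first two examples, $\succeq$ is second order dominance and $Y$ is standard normal. Then $\mathrm{AVaR}_p(Y)$ is nonnegative, vanishes at $p=1$, and tends to $+\infty$ as $p\downarrow0$.

**Example 7.1** (Spectral measures do not suffice on the full range of levels). Put $W=Y-\arctan Y$. Both $W$ and $\arctan Y$ are increasing functions of $Y$ with mean zero. Hence

$$\mathrm{AVaR}_p(Y)-\mathrm{AVaR}_p(W)=\mathrm{AVaR}_p(\arctan Y)\in(0,\pi/2),\qquad0<p<1. \tag{7.1}$$

Let $C=\mathbb R\times[0,\infty)$, $G(s,t)=tW-s$ and $f(s,t)=s+t$. This problem is convex and satisfies (6.4) for all $z\in\Pi$. Its constraint reads

$$s+t\,\mathrm{AVaR}_p(W)\le a+b\,\mathrm{AVaR}_p(Y),\qquad 0<p\le1.$$

The level $p=1$ gives $s\le a$, and the limit $p\downarrow0$ gives $t\le b$. By (7.1), these two inequalities are also sufficient. So $(s,t)=(a,b)$ is optimal, $v(a,b)=a+b$, and the Kusuoka measure $\rho_1$ is a global multiplier.

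A global multiplier $\kappa\sigma_\mu$ would have $\kappa=1$ and $\sigma_\mu(Y)=1$, by Theorem 6.1. Complementarity would give $\sigma_\mu(W)=\sigma_\mu(Y)$. By (7.1), $\mu$ would be the point mass at $1$, and then $\sigma_\mu(Y)=0$. Thus no spectral multiplier exists, for any $z\in\Pi$.

**Example 7.2** (Penalties of weight zero are needed). Let $C=[0,\infty)$, $G(t)=tY$ and $f(t)=t$. Then $v(a,b)=b$ for $a\ge0$, and $v(a,b)=-\infty$ for $a<0$. For all $a>0$ and $b>0$, condition (6.4) holds and $\partial v(a,b)=\{(0,1)\}$. On this open set of benchmarks, every global multiplier has weight zero without being the zero functional. Since the problem is convex, the argument leading to (5.9) shows that the same is true of every penalty for which the solution is stationary and complementarity holds.

In the last two examples, $\Omega$ consists of three equally likely points, $Y=(-1,0,1)$, and $\succeq$ is the Lorenz relation on $[1/3,1]$. Here $\underline\theta=0$ and $\bar\theta=1$.

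**Example 7.3** (Spectral measures do not suffice without convexity). Let $C=\mathbb R^3$ and let $G$ be the identity. The outcome is bought from the cheaper of two sellers, so that

$$f(X)=-\min\{\langle u,X\rangle,\langle w,X\rangle\},\qquad u=\big(\tfrac12,\tfrac12,0\big),\quad w=\big(\tfrac23,\tfrac16,\tfrac16\big).$$

We have

$$-\langle u,X\rangle\le\mathrm{AVaR}_{2/3}(X),\qquad-\langle w,X\rangle\le\tfrac12\mathrm{AVaR}_{1/3}(X)+\tfrac12\mathrm{AVaR}_1(X).$$

Both spectral measures on the right take the value $1/2$ at $Y$. By Lemma 4.3, $f\le\rho_{1/2}$. Also $f(Y_z)=a+b/2=\rho_{1/2}(Y_z)$. Thus, for every $z\in\Pi$, the point $Y_z$ is optimal and $\rho_{1/2}$ is a global multiplier.

On the other hand, let $H=(1,-2,1)$. Then $f(Y_z+tH)=f(Y_z)+|t|/2$, so both $(1/2,H)$ and $(1/2,-H)$ are tangent at $Y_z$. The coordinates of $Y_z$ are distinct, so every spectral measure is linear near $Y_z$. Its directional derivatives along $H$ and $-H$ cannot both be positive. Hence no multiple of a spectral measure makes $Y_z$ stationary, for any $z\in\Pi$.

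**Example 7.4** (Exceptional benchmarks and stationarity). Let $C=\bar\Pi$, $G(s,t)=tY-s$ and $f(s,t)=s+\varphi(t)$, where $\varphi$ is nondecreasing and $1$-Lipschitz. A point is feasible exactly when $s\le a$ and $s+t\le a+b$. Considering $t\le b$ and $t>b$ separately, we see that $(s,t)=z$ is optimal. Condition (6.4) holds for all $z\in\Pi$. For every risk penalty of slope $(\kappa,\lambda)$, the objective of (5.1) is

$$(1-\kappa)s+\varphi(t)-\lambda t. \tag{7.2}$$

First take $\varphi(t)=(t-1)_+$ and $z=(a,1)$. The pairs $(1,Y)$ and $(0,-Y)$ are tangent at the solution. Stationarity would require both $\lambda\ge1$ and $\lambda\le0$. Thus the set $N$ of Theorem 5.2 must contain the whole line $b=1$, although the problem is piecewise convex and strictly feasible. In particular, perturbing only the location of the benchmark is not enough.

Next take $\varphi(t)=\sqrt{1+t^2}$. Then (7.2) is strictly convex in $t$ and has no local maximum in $\Pi$. Hence, for every $z\in\Pi$ and every risk penalty, the solution $z$ of $(P_z)$ fails to be a local solution of (5.1). Stationarity in Theorem 5.2 therefore cannot be replaced by local optimality without a further assumption, such as that of Corollary 5.3.
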